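# Convergence can preserve deep phylogenetic signal: Sharp thresholds for binary symmetric convergence-divergence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence is usually regarded as a source of misleading phylogenetic signal. We ask how it affects the information that a site carries about the root when the tree and all edge lengths are held fixed. We work with binary symmetric convergence-divergence models. Without convergence, a complete binary tree with edges of length $l$ loses its root state beyond the Kesten–Stigum bound $l=\frac12\log 2$, and inferring the tree then takes polynomially many sites. We prove that if up to a fraction $\rho\in(0,1)$ of each edge may be spent converging, the critical length is exactly $\log 2/(2-\rho)$. Above it, no arrangement of convergence groups retains the root state. Below it, we construct periodic models, with groups of bounded size and neither sister nor nested convergence, that retain the root state at every depth. When their repeating unit is known, the tree and convergence groups on $N$ taxa can be inferred from $O(\log N)$ sites. With unequal edge lengths, converging pairs attain the same critical value for the mean edge length. Conversely, on arbitrary trees, groups of bounded size never destroy a root signal that would persist without them.

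**Keywords:** phylogenetics, convergence-divergence models, ancestral state reconstruction, Kesten–Stigum bound, sequence length

## 1 Convergence as a source of phylogenetic signal

Substitutions erase history. For the binary symmetric model on a complete binary tree with all edges of length $l$, the loss has a sharp threshold at $l=\frac12\log2$, the *Kesten–Stigum bound*. Below it, the leaves carry information about the root state however deep the tree is (Kesten and Stigum 1966). Above it, that information vanishes (Bleher et al. 1995; Evans et al. 2000). The same threshold governs inference of the tree. With $N$ taxa, $O(\log N)$ sites suffice below it, while a number polynomial in $N$ is needed above it (Mossel 2004; Daskalakis et al. 2011).

These results assume that lineages evolve independently. *Convergence-divergence models* (CDMs) keep a single principal tree, but let groups of lineages become more alike during some epochs (Sumner et al. 2012; Mitchell et al. 2018; Mitchell and Holland 2025). Work on CDMs, and on the distance model of Holland et al. (2024), has asked whether convergence can be detected and whether the tree can be recovered in spite of it.

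CDMs allow a different question. Replacing convergence by divergence of the same length leaves the process along every individual lineage unchanged. It removes only the dependence between lineages. *Does that dependence make the distant past harder or easier to recover, and by how much?*

We show that it can make the past much easier to recover, and we find the exact limit. Suppose at most a fraction $\rho\in(0,1)$ of each edge of the complete binary tree is spent converging. There are three regimes.

| Edge length | Root state on deep trees |
|---|---|
| $l<\frac12\log2$ | Retained for every arrangement of groups of bounded size |
| $\frac12\log 2<l<\frac{\log2}{2-\rho}$ | Lost without convergence, retained for suitable arrangements |
| $l>\frac{\log2}{2-\rho}$ | Lost for every arrangement |

In the middle regime, our arrangements also reduce the number of sites needed to infer the tree from polynomial to logarithmic. Here the arrangement repeats a known unit, and the placement of the taxa is unknown. The equal-length construction uses large convergence groups of bounded size. A second construction, with unequal edge lengths, uses only pairs.

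The Kesten–Stigum bound is known to fail in other settings. Large alphabets and strongly asymmetric models beat it (Mossel 2001). Logarithmically many sites suffice up to $l=\log 2$ for the random cluster model (Mossel and Steel 2004), and on complete binary trees for symmetric models with sufficiently many states (Mossel et al. 2011). The bound can also fail for broadcasting on hypertrees, where the children of a vertex receive dependent states (Gu and Pandey 2024; see also Gu 2026). Our periodic models are broadcast processes of this general kind. What is new here is the exact optimum over CDMs with a given principal tree and given edge lengths, and its consequence for tree inference. As $\rho\to1$, two symmetric states suffice to approach the large-alphabet value $\log2$.

We borrow the flow-weighted vote of Evans et al. (2000), the use of percolation clusters in Mossel (2001), and the layer-by-layer inference scheme of Mossel (2004).

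## 2 Modeling convergence as shared resets

Write the two states as $\pm1$. Consider a convergence-divergence group with substitution rates $\alpha=\beta$ acting for time $t$. Its *parameter* is $l=(\alpha+\beta)t$. By Proposition 1 of Mitchell and Holland (2025), its rate matrix is $(\alpha+\beta)(R-I)$, where $R$ replaces the states of all lineages in the group by one common uniformly random state. Since $R^2=R$, the transition matrix is
$$e^{-l}I+(1-e^{-l})R .$$
Thus nothing happens with probability $e^{-l}$, and otherwise the group *resets*. Distinct groups and distinct epochs act independently. A divergence group contains one lineage, and a convergence group contains two or more.

A shared reset leaves evidence. If two lineages leave a convergence group in different states, then the group did not reset, and both still carry the states with which they entered.

This matters because noise at known positions is less damaging than noise at unknown positions. A section with parameter $l$ multiplies a squared correlation by $e^{-2l}$. If we are told whether it reset, the squared correlation is kept with probability $e^{-l}$ and lost otherwise. The average factor is then $e^{-l}$, so the section costs half as much.

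The difficulty is that only the leaves are observed. To detect a deep reset we must estimate the states just below it, and for that we must already have detected the resets further down. Our constructions show that this process can sustain itself at every depth.

## 3 Definitions and assumptions

### 3.1 Ancestral signal

Let $\mathcal N$ be a CDM. Each edge of its principal tree is divided into converging and diverging sections, and its length is the sum of their parameters. For a leaf $v$, let $c(v)$ and $d(v)$ be the total converging and diverging lengths on the path from the root to $v$. The *size* of a convergence group is its number of edges. Two leaves *converge in* a group if they descend from distinct edges of that group.

We write $\sigma_u$ for the state at vertex $u$, $\sigma_*$ for the root state, and $M=\mathbb E[\sigma_*\mid\text{leaf states}]$.

**Definition 1.** The *ancestral signal* of $\mathcal N$ is $\Delta(\mathcal N)=\mathbb E|M|$.

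Equivalently, $\Delta$ is the total variation distance between the leaf distributions given the two root states. The best estimate of $\sigma_*$ is correct with probability $(1+\Delta)/2$. A family of CDMs *retains* the root state if $\Delta$ is bounded away from zero.

**Definition 2.** The *divergent counterpart* $\mathcal N^\circ$ is obtained by replacing every converging section by a diverging section with the same parameter.

Thus $\mathcal N^\circ$ is the ordinary binary symmetric model on the principal tree, with the same edge lengths.

### 3.2 Blocks

**Definition 3.** A *block* is a CDM $\mathcal B$ whose principal tree is the complete binary tree of some depth $b\ge2$, with $m=2^b$ leaves. Put $\mathcal B^1=\mathcal B$. The CDM $\mathcal B^h$ is obtained by attaching an independent copy of $\mathcal B$ to each leaf of $\mathcal B^{h-1}$. It has $h$ *layers* and $N=m^h$ leaves.

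In the inference problem for $\mathcal B^h$, the block and $h$ are known, but the assignment of taxa to leaves is not. The task is to recover the principal tree and the convergence groups from $n$ sites. This parallels the setting of Mossel (2004, Theorems 1.3 and 1.4), where the tree is balanced with a common edge length.

### 3.3 Assumptions

Throughout, we assume the following.

1. The CDM is binary symmetric: $\alpha=\beta$ in every group, and the root state is uniform.
2. Sites are independent and identically distributed.

The general bounds need no restriction on how convergence groups are arranged. The models we construct also satisfy the following.

3. No convergence group contains two sister edges.
4. No two leaves converge in more than one group. In particular, no groups are nested.
5. Each converging section is preceded and followed on its edge by a diverging section.

In both constructions, a group consists of edges of the same depth, and each edge is in at most one group. The groups at a given depth can therefore be placed in separate, non-consecutive epochs, with rates chosen to give the required parameters. The models of Section 7 then satisfy Assumptions 4–10 of Mitchell and Holland (2025). Those of Section 6 satisfy all of these except the restriction to groups of size two. Our methods do not need an outgroup, and we omit it.

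## 4 Bounds on the ancestral signal

We first limit how much convergence can help. Define
$$W(\mathcal N)=\sum_{\text{leaves }v}e^{-c(v)-2d(v)} .$$

**Theorem 1.** *Every binary symmetric CDM satisfies $\Delta(\mathcal N)^2\le W(\mathcal N)$.*

See Appendix A for the proof.

Without convergence, this is a bound of the type proved by Evans et al. (2000). In general, converging length enters with half the weight of diverging length. Sections 6 and 7 show that this weight cannot be increased.

Next we limit how much convergence can harm.

**Theorem 2.** *If every convergence group of a binary symmetric CDM $\mathcal N$ has size at most $K$, where $K\ge1$, then*
$$\Delta(\mathcal N)\ge\frac{\Delta(\mathcal N^\circ)^2}{2K}.$$

See Appendix B for the proof.

The principal tree and the convergence parameters are arbitrary, and sister and nested convergence are allowed. So if a family of trees retains the root state, it still does so when any part of its divergence is replaced by convergence in groups of bounded size.

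## 5 Inferring $N$-taxon CDMs from blocks

When $W(\mathcal B)<1$, the tree is hard to infer.

**Proposition 3.** *Suppose $W(\mathcal B)<1$, and put $\kappa=-\log W(\mathcal B)/(2\log m)$. Then $\Delta(\mathcal B^h)\le N^{-\kappa}$. Any procedure that returns the unrooted principal tree of $\mathcal B^h$ with probability at least $2/3$, for every assignment of taxa, needs $n\ge N^\kappa/(3m^{1+\kappa})$ sites.*

See Appendix C for the proof.

For the opposite direction we need two properties of a block. For $0<\theta\le1$, *$\theta$-noisy copies* of states $\sigma_v$ are variables $\tau_v=\sigma_v\zeta_v$, where the $\zeta_v$ are independent signs of mean $\theta$, independent of the states.

**Definition 4.** A block is *$\theta$-restoring* if some possibly randomized rule, given $\theta$-noisy copies of its leaf states, outputs a sign $\widehat\sigma$ with $\mathbb E[\widehat\sigma\sigma_*]\ge\theta$.

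We may assume that the output is itself a $\theta$-noisy copy of $\sigma_*$. To arrange this, multiply all inputs and the output by one uniform random sign. By symmetry of the model, $\widehat\sigma\sigma_*$ is then independent of $\sigma_*$, and its mean is unchanged. Further independent noise reduces the mean to exactly $\theta$. We call the result the *restoring rule*.

**Definition 5.** A block is *legible* with tolerance $g>0$ if, for every $h$, estimates of all leaf correlations $\mathbb E[\sigma_v\sigma_w]$ of $\mathcal B^h$ that are accurate to within $g$ determine the last layer. That is, they determine which taxa share a copy of $\mathcal B$, and the tree, groups and parameters of each copy.

> **Algorithm 1** Inference of principal tree and convergence groups
>
> **Input:** $n$ sites on $N=m^h$ taxa, and a legible $\theta$-restoring block $\mathcal B$.
>
> 1. Multiply each observed state by an independent sign of mean $\theta$. Let the current vertices be the taxa.
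> 2. For each pair of current vertices, average the product of their estimated states over the sites and divide by $\theta^2$.
> 3. From these estimated correlations, determine the copies of $\mathcal B$ whose leaves are the current vertices.
> 4. Identify each copy with $\mathcal B$, using the first isomorphism in a fixed order. Apply the restoring rule at each site to estimate the state at its root.
> 5. Let these roots be the current vertices. If there is more than one, return to Step 2.
>
> **Output:** The principal tree and convergence groups.

**Proposition 4.** *If $\mathcal B$ is $\theta$-restoring, then $\Delta(\mathcal B^h)\ge\theta$ for all $h$. If it is also legible with tolerance $g$, then Algorithm 1 is correct with probability at least $1-\delta$ whenever*
$$n\ge 2g^{-2}\theta^{-4}\log(2N^2/\delta).$$

See Appendix C for the proof.

## 6 The threshold for equal edge lengths

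Call a CDM *$(l,\rho)$-uniform* if its principal tree is a complete binary tree, every edge has length $l$, and converging sections make up at most $\rho l$ of each edge.

**Theorem 5.** *Let $l>0$ and $0<\rho<1$.*

*(a) Suppose $l>\log2/(2-\rho)$, and put $\kappa=((2-\rho)l-\log2)/(2\log2)$. Every $(l,\rho)$-uniform CDM on $N$ taxa has $\Delta\le N^{-\kappa}$. For every $(l,\rho)$-uniform block $\mathcal B$, inferring $\mathcal B^h$ requires $\Omega(N^\kappa)$ sites.*

*(b) Suppose $l<\log2/(2-\rho)$. There is an $(l,\rho)$-uniform block $\mathcal B$, satisfying Assumptions 3–5, that is legible and $\theta$-restoring for some $\theta>0$. Hence $\Delta(\mathcal B^h)\ge\theta$ for all $h$, and $\mathcal B^h$ can be inferred from $O(\log N)$ sites.*

See Appendix D for the proof.

Suppose $\frac12\log2<l<\log2/(2-\rho)$. The block of part (b) has $W(\mathcal B^\circ)=(2e^{-2l})^b<1$, so Proposition 3 applies to its divergent counterpart. The same tree, with the same edge lengths, therefore needs polynomially many sites without convergence and logarithmically many with it. This interval of lengths is non-empty however small $\rho$ is.

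The groups in part (b) have size at most $m$, which does not depend on $N$. They are large enough that each reset can be detected by a vote among the members of the group.

## 7 The threshold for converging pairs

A pair of lineages cannot reveal every reset. It can, however, certify that some resets did not happen. This is enough when many pairs descend from one rapid radiation.

**Definition 6.** Let $b\ge2$, $m=2^b$, $C\ge1$, $D>0$ and $\eta=1/(2m^2)$. The *radiation block* has leaves labeled by binary strings of length $b$, according to their paths from the root. Every internal edge is diverging, with length $\eta$. For each $t\in\{0,1\}^{b-1}$, the terminal edges of $0t$ and $1t$ form a convergence group. Their sections, in order from the root, have the following parameters.

| Leaf | Diverging | Converging | Diverging |
|---|---|---|---|
| $0t$ | $D$ | $C$ | $\eta$ |
| $1t$ | $D+\log2$ | $C$ | $\eta$ |

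This block satisfies Assumptions 3–5. Its restoring rule is simple: discard the pairs that agree, and take a majority vote among the remaining leaves $0t$.

**Theorem 6.** *Let $\mathcal B$ be the radiation block, and put $\Lambda=me^{-C-2D}$.*

*(a) If $\Lambda<1$, then $\Delta(\mathcal B^h)\to0$, and inferring $\mathcal B^h$ requires $N^{\Omega(1)}$ sites.*

*(b) If $\Lambda\ge1024\log(2m)$, then the root state of $\mathcal B^h$ can be estimated with error probability at most $1/m$ for every $h$, and $\mathcal B^h$ can be inferred from $O(\log N)$ sites.*

*(c) If $\Lambda<e^{C}$, then the conclusions of (a) hold for the divergent counterpart of $\mathcal B^h$.*

See Appendix E for the proof.

**Corollary 7.** *Let $0<\rho<1$ and $0<l<\log2/(2-\rho)$. For all large $b$, the radiation block with $C=\rho lb$ and $D=(1-\rho)lb$ satisfies the conclusions of Theorem 6(b). Along every root-to-leaf path, the mean edge length lies between $l$ and $l+1/b$, and at most a fraction $\rho$ of the length is converging.*

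*Proof.* Here $\Lambda=(2e^{-(2-\rho)l})^b$ grows exponentially in $b$, while $\log(2m)$ grows linearly. A path through the block has converging length $\rho lb$. Its total length lies between $lb$ and $lb+\log2+b\eta\le lb+1$. ∎

The critical value is again exact. Consider any CDM on a complete binary tree of depth $H$ whose root-to-leaf paths have mean edge length at least $l$ and converging fraction at most $\rho$. It has $W\le(2e^{-(2-\rho)l})^H$, so Theorem 1 applies when $l>\log2/(2-\rho)$.

## 8 Discussion

The edge lengths of a principal tree do not determine how far into the past its leaves can see. In the binary symmetric model, converging length can cost as little as half as much as diverging length, and no less.

The gain is invisible to weighted votes among the leaves. In both constructions, each terminal edge ends with a diverging section of some fixed length $\eta>0$. Conditioning on the states before these sections shows that $\sum_v a_v\sigma_v$ has variance at least $(1-e^{-2\eta})\sum_v a_v^2$. By the Cauchy–Schwarz inequality, its squared correlation with the root is at most $W(\mathcal N^\circ)/(1-e^{-2\eta})$. This tends to zero beyond the Kesten–Stigum bound. The surviving signal must be extracted by a nonlinear method.

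Our positive results concern designed arrangements with large constants, and Algorithm 1 must know the block. We do not claim that typical convergence improves inference. It remains open whether randomly placed groups help, whether unnested pairs can beat the Kesten–Stigum bound when all edge lengths are equal, and what happens exactly at the threshold.

## Appendix A Proof of Theorem 1

We start with a known bound for trees (Evans et al. 2000), in its percolation form (Abbe and Boix-Adserà 2020; Polyanskiy and Wu 2020). We include the short proof.

**Lemma 8.** *Consider the binary symmetric model without convergence on a finite rooted tree with edge lengths $l_e$. Keep each edge $e$ independently with probability $e^{-2l_e}$, and let $\Pi$ be the probability that the root is joined to some leaf. Then*
$$\Delta^2\le\mathbb E M^2\le\Pi\le\sum_{v}e^{-2d(v)}.$$

*Proof.* The first inequality is Jensen's, and the last is a union bound.

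Suppose two observations are conditionally independent given a uniform sign. Suppose their posterior means $A$ and $B$ are symmetrically distributed. Their joint law has density $1+AB$ with respect to the product of their marginal laws, and the joint posterior mean is $(A+B)/(1+AB)$. Let $\chi$ be the second moment of this mean. With $\mathbb E_\otimes$ denoting expectation under the product law,
$$1-\chi=\mathbb E_\otimes\frac{(1-A^2)(1-B^2)}{1+AB}=\mathbb E_\otimes\frac{(1-A^2)(1-B^2)}{1-A^2B^2}\ge(1-\mathbb EA^2)(1-\mathbb EB^2).$$
The second equality averages over the sign of $A$. Terms with zero numerator are read as zero.

Let $\chi_u$ be the second moment of the posterior mean of $\sigma_u$ given the leaves below $u$. Crossing an edge $e$ multiplies a posterior mean by $e^{-l_e}$. Hence
$$1-\chi_u\ge\prod_{v\text{ child of }u}\left(1-e^{-2l_{uv}}\chi_v\right),$$
with $\chi_v=1$ at the leaves. The percolation probabilities satisfy this recursion with equality. Induction gives $\mathbb EM^2\le\Pi$. ∎

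*Proof of Theorem 1.* Let $\mathcal G$ record which convergence groups reset, and to which states. It is independent of the root state and of all diverging sections. Call a leaf *intact* if no converging section on its path from the root resets. Leaf $v$ is intact with probability $e^{-c(v)}$.

Condition on $\mathcal G$. The intact leaves follow the ordinary model on the subtree joining them to the root, with only the diverging lengths counted. The state of any other leaf is determined by $\mathcal G$ and by the diverging sections below the last converging reset on its path. These sections lie outside the intact subtree. The other leaves are therefore independent of the root and the intact leaves jointly.

Put $M'=\mathbb E[\sigma_*\mid\mathcal G,\text{leaf states}]$. Lemma 8 gives
$$\mathbb E[M'^2\mid\mathcal G]\le\sum_{v\text{ intact}}e^{-2d(v)}.$$
Taking expectations and applying Jensen's inequality, $\Delta^2\le\mathbb EM^2\le\mathbb EM'^2\le W(\mathcal N)$. ∎

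## Appendix B Proof of Theorem 2

Let $L(u)$ be the total length from the root to $u$. Give each edge $(u,v)$ the resistance $e^{2L(v)}-e^{2L(u)}$, and let $\mathcal R$ be the effective resistance between the root and the set of leaves.

We use a theorem of Lyons (1992). For independent percolation on a tree, give each edge $(u,v)$ the resistance $1/P_v-1/P_u$, where $P_u$ is the probability that $u$ is joined to the root. Then the root is joined to some leaf with probability at most $2/(1+\mathcal R)$. Our resistances are those of the percolation in Lemma 8 for $\mathcal N^\circ$, so
$$\Delta(\mathcal N^\circ)^2\le\frac{2}{1+\mathcal R}.\tag{1}$$

Let $\mu$ be the unit current flow from the root to the leaves. Its energy is $\mathcal R$. At each epoch boundary of $\mathcal N$, consider
$$S=\sum_{u}\mu(u)e^{L(u)}\sigma_u .$$
The sum is over the lineages present, $\mu(u)$ is the flow on the edge carrying $u$, and $L(u)$ is measured to that boundary. Initially $S=\sigma_*$. Speciation does not change $S$, because flow is conserved.

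Suppose that in some epoch, lineage $u$ is in a group with parameter $l$ and changes from $\sigma_u$ to $\sigma_u'$. Its contribution to the increment of $S$ is
$$\xi_u=\mu(u)e^{L(u)}\left(e^l\sigma'_u-\sigma_u\right).$$
Given the past, $\xi_u$ has mean zero and second moment $\mu(u)^2\left(e^{2(L(u)+l)}-e^{2L(u)}\right)$. Thus $S$ is a martingale.

Different groups contribute conditionally independently. Within a group, $(\sum_u\xi_u)^2\le K\sum_u\xi_u^2$. Summing over epochs, the second moments telescope along each edge. At the leaves we obtain
$$\mathbb E[S\sigma_*]=1,\qquad\mathbb ES^2\le1+K\mathcal R .$$
The final value of $S$ is a function of the leaf states, and $|M|\le1$. Hence
$$1=\mathbb E[SM]^2\le\mathbb ES^2\,\mathbb EM^2\le K(1+\mathcal R)\,\Delta(\mathcal N).$$
Combining this with (1) proves the theorem. ∎

## Appendix C Proofs of Propositions 3 and 4

*Proof of Proposition 3.* We have $W(\mathcal B^h)=W(\mathcal B)^h=N^{-2\kappa}$. Theorem 1 gives the first claim.

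Below the first layer lie $m$ copies of $\mathcal B^{h-1}$. Exchange two of them that lie on opposite sides of the root, together with their taxa. Since $m\ge4$, this changes the unrooted principal tree.

Under both assignments, the distribution of a site is a mixture of the same product measures, indexed by the states at the roots of the $m$ copies. Any two of these product measures are at total variation distance at most
$$m\,\Delta(\mathcal B^{h-1})\le m^{1+\kappa}N^{-\kappa}.$$
The two mixtures obey the same bound. For $n$ sites, the distance is at most $n$ times as large. A procedure that is correct with probability $2/3$ under both assignments requires this distance to be at least $1/3$. ∎

*Proof of Proposition 4.* First run the algorithm with the true copies supplied in Step 3. We claim that its estimates at the leaves of layer $k$ are $\theta$-noisy copies of the states there, with errors independent of all states in layers $1,\dots,k$.

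For $k=h$ this is Step 1. Suppose it holds for $k$, and condition on the states in the earlier layers. The copies of $\mathcal B$ in layer $k$ are then independent, and each receives its own independent errors. The output errors of the restoring rule are therefore independent signs of mean $\theta$, whose law does not depend on the conditioning. The claim follows by induction. At the root, it gives $\Delta(\mathcal B^h)\ge\theta$.

In this run, the product of the estimates at two vertices $v,w$ of the same level has mean $\theta^2\mathbb E[\sigma_v\sigma_w]$, and sites are independent. By Hoeffding's inequality, an estimate in Step 2 errs by more than $g$ with probability at most $2\exp(-ng^2\theta^4/2)$. There are at most $N^2$ pairs over all layers. So all estimates are accurate to within $g$ with probability at least $1-\delta$.

Now run the actual algorithm with the same random choices, indexed by site and by set of descendant taxa. The leaves of layer $k$ are the leaves of $\mathcal B^k$, so legibility applies at each layer. On the event above, the two runs agree layer by layer. ∎

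## Appendix D Proof of Theorem 5

For part (a), a leaf at depth $H$ has $c(v)+2d(v)\ge(2-\rho)lH$. Hence $W\le N^{-2\kappa}$. Apply Theorem 1 and Proposition 3.

For part (b), we may decrease $\rho$ slightly while keeping $(2-\rho)l<\log2$. We do so to avoid a countable set of values, depending only on $l$, that is specified in Section D.3. Put
$$x=e^{-l},\qquad p=e^{-\rho l},\qquad y=e^{-(1-\rho)l/2},\qquad\lambda=2py^4 .$$
Then $x=py^2$, and $\lambda=2e^{-(2-\rho)l}>1$.

### D.1 Construction of the block

The block has depth $b$ and depends on an integer $a$ with $4\le a<b$. Both are chosen in Section D.2. Edges of depth at most $a$ are purely diverging, with length $l$. Every deeper edge has a diverging, a converging and a diverging section, with parameters $(1-\rho)l/2$, $\rho l$ and $(1-\rho)l/2$.

Label each vertex of depth $k$, and the edge above it, by its path from the root, a string in $\mathbb F_2^k$. For $a<k\le b$, let $r=r_k$ be the largest power of two with $4r\le k$. The convergence groups at depth $k$ are the cosets of the subspace
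$$V_k=\left\{0^r\,t\,0^{k-3r}\,t:\ t\in\mathbb F_2^r\right\},$$
where juxtaposition denotes concatenation. Each group has size $2^{r}>2^{k/8}$.

The first $1$ of a non-zero element of $V_k$ lies in positions $(r,2r]$. Sister edges differ only in position $k$, so Assumption 3 holds.

Suppose two leaves converge at depths $j<k$. The sum of their labels then has non-zero prefixes in both $V_j$ and $V_k$. Its first $1$ is at a position $i\in(r_j,2r_j]\cap(r_k,2r_k]$. Since $r_j$ and $r_k$ are powers of two, they equal a common value $r$. The first $1$ after position $2r$ must then be at position $i+j-2r$ and also at position $i+k-2r$. This is impossible, so Assumption 4 holds.

In particular, if $u$ and $u'$ are distinct members of a group, no group contains both an edge below $u$ and an edge below $u'$.

### D.2 The block is restoring

Let $\tau_v$ be $\theta$-noisy copies of the leaf states. Put
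$$B=\frac{\lambda}{\lambda-1},\qquad\theta=\frac{x^a}{16B},\qquad B_k=B+\theta^{-2}\lambda^{-(b-k)} .$$

*Estimating a state when the resets below it are known.* Let $u$ have depth $k\ge a$, and put $j=b-k$. For a leaf $v$ below $u$, let $I_v$ indicate that no converging section between $u$ and $v$ resets. Define
$$Y_u=\frac1{\theta(2x)^j}\sum_{v\text{ below }u}I_v\tau_v .$$
We claim that
$$\mathbb E[Y_u\mid\sigma_u]=\sigma_u,\qquad\mathbb E[Y_u^2\mid\sigma_u]\le B_k.\tag{2}$$
The mean follows from $\mathbb E[I_v\tau_v\mid\sigma_u]=\theta p^jy^{2j}\sigma_u$.

The diagonal terms contribute $\theta^{-2}\lambda^{-j}$ to the second moment. For $0\le i<j$, there are $2^{2j-i-1}$ ordered pairs of leaves $v,w$ whose most recent common ancestor is $i$ levels below $u$. Their paths from $u$ contain $2j-i$ converging sections in total. By Assumption 4, these belong to at least $2j-i-1$ groups. So $I_vI_w=1$ with probability at most $p^{2j-i-1}$. Given this event, $\tau_v\tau_w$ has mean $\theta^2y^{4(j-i)}$. These pairs contribute at most
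$$\frac{(2p)^{2j-i-1}\,y^{4(j-i)}}{(2py^2)^{2j}}=\frac{\lambda^{-i}}{2p}\le\lambda^{-i},$$
because $2p>\lambda>1$. Summing over $i$ proves (2).

Let $[Y]_T$ denote $Y$ truncated to $[-T,T]$. Since $|Y-[Y]_T|\le Y^2/T$, we also have
$$\big|\,\mathbb E\big[[Y_u]_T\mid\sigma_u\big]-\sigma_u\big|\le B_k/T .\tag{3}$$

*Detecting a reset.* Put $\varepsilon=(y-y^2)/2$. For a group $G$ at depth $k$, let $T=2B_k/\varepsilon$ and
$$Z_G=\frac1{|G|}\sum_{u\in G}[Y_u]_T .$$
The test declares that $G$ reset if $|Z_G|>(y+y^2)/2$.

Condition on all states at depth $k-1$, on whether $G$ reset and, if so, on the new state. The variables $Y_u$, $u\in G$, are then independent. Indeed, by the last remark of Section D.1, they depend on disjoint collections of groups, diverging sections and noise variables.

If $G$ reset, all its $\sigma_u$ have the same mean, which is $y$ or $-y$. Otherwise each has a mean of absolute value $y^2$. By (3), the conditional mean of $Z_G$ has absolute value at least $y-\varepsilon/2$ in the first case, and at most $y^2+\varepsilon/2$ in the second. The test therefore errs only if $Z_G$ deviates from its conditional mean by at least $\varepsilon/2$. By Hoeffding's inequality, this has probability at most
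$$2\exp\left(-\frac{|G|\varepsilon^4}{32B_k^2}\right).$$
There are at most $2^{k-1}$ groups at depth $k$. So the probability that any test errs is at most
$$\phi=\sum_{k=a+1}^b2^k\exp\left(-\frac{2^{k/8}\varepsilon^4}{32B_k^2}\right).$$

*The rule.* Perform the tests from depth $b$ up to depth $a+1$, computing each $I_v$ from the decisions already made. A test at depth $k$ uses only decisions at greater depths. By induction, if none of the tests analyzed above errs, then all decisions of the rule are correct. Finally, fix a vertex $u$ at depth $a$, put $T=2B_a$, and output a random sign with mean $[Y_u]_T/T$.

With the true indicators, (3) gives $\mathbb E\big[\sigma_u[Y_u]_T\big]\ge1/2$. Moreover, $\mathbb E[\sigma_*\mid\sigma_u]=x^a\sigma_u$, and $Y_u$ is independent of $\sigma_*$ given $\sigma_u$. Allowing for errors in the tests,
$$\mathbb E[\widehat\sigma\sigma_*]\ge\frac{x^a}{4B_a}-2\phi .\tag{4}$$

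*Choosing $a$ and $b$.* First choose $a$ so large that
$$\sum_{k>a}2^k\exp\left(-\frac{2^{k/8}\varepsilon^4}{128B^2}\right)\le\frac{x^a}{64B}=\frac\theta4 .$$
This is possible because the left side decays faster than any exponential in $a$. Now $\theta$ is fixed.

Next take $b\ge2a$ with $\lambda^{b/2}\ge\theta^{-2}$. For $k\le b/2$ we then have $B_k\le B+1\le2B$, so these terms contribute at most $\theta/4$ to $\phi$. For $k>b/2$ we have $B_k\le B+\theta^{-2}$. These terms are bounded by the tail of a convergent series that does not depend on $b$. They contribute at most $\theta/4$ once $b$ is large enough.

Thus $\phi\le\theta/2$ and $B_a\le2B$. The right side of (4) is at least $2\theta-\theta=\theta$, as required.

### D.3 The block is legible

Consider two leaves of $\mathcal B^h$ in the same copy of $\mathcal B$, with most recent common ancestor $j$ levels above them. If they never converge, their correlation is $x^{2j}$. Otherwise they converge exactly once, on edges whose lower ends are $i$ levels above them, for some $i\ge0$. Conditioning on whether that group resets, their correlation is
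$$(1-p)\,y^2x^{2i}+\frac{x^{2j}}p=x^{2j}+s\left(x^{2j}+x^{2i+1}\right),\qquad s=e^{\rho l}-1 .$$

For fixed $x$, these expressions and the constants $x^{2j}$ are pairwise distinct affine functions of $s$. The intercept determines $j$. The slope determines whether the leaves converge and, if so, $i$. Outside a countable set of values of $\rho$, all the expressions therefore take distinct values. This is the set avoided at the start of the proof.

All correlations within a copy are at least $x^{2b}$. Leaves in different copies, with roots $u\ne u'$, have correlation
$$x^{2b}\,\mathbb E[\sigma_u\sigma_{u'}]\le x^{2b}y^2,$$
because the edges above $u$ and $u'$ end with diverging sections.

So the possible cases are separated by a positive gap that does not depend on $h$. Sufficiently accurate correlations determine the copies. Within each copy, they determine the depth of every most recent common ancestor and the depth at which each pair converges, if it does. These data determine the tree and the groups, and the parameters depend only on depth.

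Proposition 4 completes the proof of part (b). ∎

## Appendix E Proof of Theorem 6

We have $W(\mathcal B)\le\Lambda$ and $W(\mathcal B^\circ)\le\Lambda e^{-C}$. Parts (a) and (c) follow from Proposition 3.

For part (b), put $p=e^{-C}$, $z=e^{-D}$ and $\theta=1-2/m$. Since $\Lambda=mpz^2\ge1024\log(2m)$, we have $m>1024$ and $p\ge1/m$.

### E.1 The block is restoring

Each $\theta$-noisy copy is wrong with probability $1/m$. The rule outputs the sign of $\sum_tZ_t$, with ties settled at random, where
$$Z_t=\tfrac12\left(\tau_{0t}-\tau_{1t}\right).$$

With probability at least $1-m\eta=1-1/(2m)$, no internal edge resets. Condition on this event and, by symmetry, on $\sigma_*=1$. The $m/2$ variables $Z_t$ are then independent and identically distributed on $\{-1,0,1\}$. Let $q_\pm=\mathbb P(Z_t=\pm1)$. Their mean is
$$q_+-q_-=\tfrac12\theta e^{-\eta}p\left(z-\tfrac z2\right)\ge\frac{pz}8 .$$

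If $Z_t\ne0$, then the pair did not reset together, or one of its two final sections reset, or one of its two noisy copies is wrong. Hence
$$q_++q_-\le p+2\eta+2/m\le4p .$$
It follows that
$$\left(\sqrt{q_+}-\sqrt{q_-}\right)^2\ge\frac{(q_+-q_-)^2}{2(q_++q_-)}\ge\frac{pz^2}{512}.$$

Since $\inf_{s\ge0}\mathbb Ee^{-sZ_t}=1-(\sqrt{q_+}-\sqrt{q_-})^2$, the Chernoff bound gives
$$\mathbb P\Big(\sum_tZ_t\le0\Big)\le\exp\left(-\frac{mpz^2}{1024}\right)\le\frac1{2m}.$$
The total error probability is at most $1/m$. The block is therefore $\theta$-restoring.

### E.2 The block is legible

Put $\nu=p^2z^2e^{-2\eta}$. Call the leaves $0t$ of a copy its *slow half*, and call $0t$ and $1t$ *partners*. There are four kinds of pairs of leaves in $\mathcal B^h$.

1. Partners have correlation at least $(1-p)e^{-2\eta}$. This exceeds $\nu$, because $p\le1/e$.
2. Two leaves of one slow half, with most recent common ancestor $j$ levels above them, have correlation $\nu e^{-2(j-1)\eta}$. Here $1\le j\le b-1$.
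3. Any other two leaves of one copy have correlation at most $\nu/2$, which is less than $\nu e^{-2(b-1)\eta}$.
4. Leaves of different copies have correlation at most $\nu e^{-2(b-1)\eta}$.

The first kind, the individual values of the second kind, and the last two kinds together are separated by a positive gap that does not depend on $h$. Sufficiently accurate correlations therefore determine the partners, the slow halves and the tree on each slow half. The other half of each copy consists of the partners of its slow half, arranged in the same way. So the block is legible.

Proposition 4 now gives the bound on the number of sites. It also gives $\Delta(\mathcal B^h)\ge1-2/m$, which is an error probability of at most $1/m$. ∎
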